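# Eventual Positivity of Social Networks With Antagonistic Interactions: A Classification for Complete Reciprocal Networks and Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract—** Results on unanimous opinions in signed networks assume that the adjacency matrix is eventually positive, possibly after a diagonal matrix is added. We ask which signed graphs can satisfy this assumption. For complete graphs with reciprocal signs and freely chosen, possibly asymmetric, weights, we give a full answer. The linear dynamics can have a nonzero unanimous limit with positive forgetting factors unless some agent has no friend, the graph is structurally balanced with two camps, or the friendships form a perfect matching with an even number of pairs. For general signed digraphs, the question has a simple answer with at most two antagonistic arcs and is NP-hard with three. In particular, recognizing potentially eventually positive sign patterns is NP-hard. If the weights are prescribed, deciding whether suitable forgetting factors exist is complete for the existential theory of the reals, even for undirected graphs with weights ±1. Finally, a signed digraph has weights that preserve unanimity under all constant positive susceptibilities exactly when its friendly subgraph is strongly connected.

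## I. Introduction

Classical models of opinion formation let each agent average the opinions of the agents it trusts [1], [2]. Distrust is represented by negative weights. The best understood signed networks are the structurally balanced ones, which split into two mutually hostile camps [3]. Balance can be read from the signs alone, and it produces polarization [4].

Altafini and Lini [5] showed that antagonism is also compatible with unanimity. If the adjacency matrix is eventually positive after a suitable diagonal matrix is added, then generically all opinions end up with the same sign. Zhai and Zheng [6] combined this hypothesis with the state-dependent susceptibilities of Amelkin, Bullo and Singh [7]. Eventual positivity has also become a standard tool for signed Laplacians [8]–[10].

A given matrix can be tested for eventual positivity in polynomial time (see [11]). This does not tell us which patterns of friendship and enmity are compatible with it, or when the required diagonal matrix exists.

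In matrix theory, the first question is the problem of characterizing *potentially eventually positive* sign patterns. A primitive positive part is sufficient [12]. Berman et al. [13] showed by a $3\times3$ example that it is not necessary. They also found block obstructions, including structural balance, and classified the patterns of order at most three. Later work gave further constructions [14], the continuous-time classification up to order three [15], and results for particular trees [16]. To our knowledge, neither a general characterization nor the complexity of the problem was known.

In this paper, we prove the following results.

1. We classify complete graphs with reciprocal signs, of every order (Theorem 1). If every agent has a friend, then structural balance is the only obstruction to eventual positivity with a free diagonal. Requiring positive forgetting factors and a nonzero limit adds one parity obstruction.
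2. With a free diagonal and at most two hostile arcs, eventual positivity is possible exactly when the friendly subgraph is strongly connected (Theorem 2). With three hostile arcs, the question is NP-hard, whether the diagonal is zero or free (Theorem 3). Hence no efficiently checkable system of obstructions characterizes potentially eventually positive patterns, unless NP = coNP.
3. For prescribed weights, the existence of the diagonal matrix is $\exists\mathbb R$-complete, already for undirected graphs with weights $\pm1$ (Theorem 4).
4. Unanimity can be made to survive all constant positive susceptibilities exactly when the friendly subgraph is strongly connected. These are also exactly the graphs on which the hypotheses of [6] can hold with a nonzero limit (Theorem 5).

Several tools are borrowed. Stabilization by separated time scales is due to Fisher and Fuller [17]. The link between harmonic functions and disjoint paths is classical [18]. Our first reduction expands the $3\times3$ example of [13] into an instance of the disjoint paths problem [19], and our second starts from Mnëv's theorem [20], [21].

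Section II states the problem, and Section III contains the results and proofs. Section IV gives two examples, and Section V concludes. Appendices A–C record the known facts that we use about graphs, matrices and complexity.

## II. Preliminaries

### A. Notations

The all-ones vector is $\mathbf 1$, and vector inequalities are entrywise. For a square matrix $M$, $\rho(M)$ is its spectral radius and $H(M)=\frac12(M+M^{\rm T})$. We write $M_Y$ for the principal submatrix indexed by $Y$, and $M/M_Y$ for its Schur complement. Passing to $M/M_Y$ is called *eliminating* $Y$.

The letter $K$ always denotes a positive diagonal matrix, with entries $K_i$. We let $\pi(M)$ be the maximum, over all $K$, of the number of eigenvalues of $KM$ with positive real part, counted with multiplicity. Graph terminology is collected in Appendix A.

### B. Problem Statements

Let $\mathcal G$ be a signed digraph on $N\ge2$ agents. The model of [6] is

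$$\dot x=A(x)Ex,\qquad E=B-\Sigma. \tag{1}$$

Here $B$ is a weighted adjacency matrix of $\mathcal G$ with zero diagonal. The diagonal matrix $\Sigma$ holds the forgetting factors $\sigma_i$, and the diagonal matrix $A(x)$ holds the susceptibilities. The case $A=I$ is the model of [5].

A matrix *realizes* $\mathcal G$ if its off-diagonal entries are positive on the friendly arcs, negative on the hostile arcs, and zero elsewhere.

**Definition 1.** A real square matrix $E$ is *unanimous* if $0$ is an algebraically simple eigenvalue with positive right and left eigenvectors $v,w$, and all other eigenvalues have negative real part.

For such a matrix, the solution of $\dot x=Ex$ converges to $\big(w^{\rm T}x(0)/w^{\rm T}v\big)v$. By Lemma 5, $E$ is unanimous if and only if $E=C-\rho(C)I$ for an eventually positive $C$. This is the standing assumption of [6] in the case that allows a nonzero limit.

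We consider three properties of $\mathcal G$.

- **(P1)** Some eventually positive matrix with zero diagonal realizes $\mathcal G$.
- **(P2)** Some unanimous matrix $B-\Sigma$ with all $\sigma_i>0$ realizes $\mathcal G$.
- **(P3)** Some eventually positive matrix, with arbitrary diagonal, realizes $\mathcal G$. Equivalently, some unanimous matrix does.

Clearly (P1) ⇒ (P2) ⇒ (P3). Property (P1) says that [6, Assumption 1] can be met, and (P3) says that one of [6, Assumptions 1 and 2] can be met.

Theorem 1 uses the following assumption, which holds for every complete reciprocal signed graph.

**Assumption 1.** $\mathcal G$ is reciprocal, and any two agents that are not joined by a friendly path are enemies.

## III. Analysis of Signed Graphs That Allow Unanimity

We first express the problem in terms of flows. A *circulation* is a family of real numbers $f_{ij}$, $i\ne j$, with $\sum_jf_{ij}=\sum_jf_{ji}$ for every $i$. It is a *flow on $\mathcal G$* if it is nonnegative on friendly arcs, nonpositive on hostile arcs, and zero elsewhere. A *two-way flow* $\kappa$ between $i$ and $j$ means $f_{ij}=f_{ji}=\kappa$.

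The Laplacian $L=[l_{ij}]$ of a circulation is defined by

$$(Lx)_i=\sum_jf_{ij}(x_i-x_j).$$

Such Laplacians are exactly the matrices with zero row and column sums, and this class is closed under elimination. All cofactors of $L$ have a common value $\tau(L)$. Therefore the product of the eigenvalues of $KL$, with one zero omitted, equals

$$\tau(L)\sum_i\prod_{j\ne i}K_j. \tag{2}$$

**Lemma 1.** Let a unanimous matrix $E$ realize $\mathcal G$. Then $f_{ij}=w_ie_{ij}v_j$ is a flow on $\mathcal G$ that is nonzero on every arc. Its Laplacian is $L=-\operatorname{diag}(w)E\operatorname{diag}(v)$, and $\tau(L)>0$.

*Proof:* The matrix $L$ has zero row and column sums. With $K_i=1/(v_iw_i)$, the matrix $KL$ is similar to $-E$. Hence (2) is positive. ∎

The next lemma is a block form of the Fisher–Fuller argument [17].

**Lemma 2.** If $\pi(M_Y)=|Y|$, then $\pi(M)\ge|Y|+\pi(M/M_Y)$.

*Proof:* Write $M$ in blocks with $M_{11}=M_Y$. Let $K'$ and $K''$ attain $\pi(M_Y)$ and $\pi(M/M_Y)$. Apply Lemma 6 to $\operatorname{diag}(K',\varepsilon K'')M$ at the eigenvalue $0$, with

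$$V=\begin{bmatrix}-M_{11}^{-1}M_{12}\\ I\end{bmatrix},\qquad W=\begin{bmatrix}0\\ I\end{bmatrix}.$$

As $\varepsilon\to0^+$, exactly $|Y|$ eigenvalues tend to those of $K'M_Y$. The others, divided by $\varepsilon$, tend to those of $K''(M/M_Y)$. ∎

**Lemma 3.** Partition the agents into sets $X_1,\dots,X_n$, each strongly connected by its friendly arcs, with singletons allowed. Choose $r_\alpha\in X_\alpha$. Suppose that the subgraph induced by $r_1,\dots,r_n$ carries a flow with $\pi(L)=n-1$. Then $\mathcal G$ satisfies (P3). If also $l_{\alpha\alpha}>0$ whenever $|X_\alpha|=1$, then $\mathcal G$ satisfies (P2).

*Proof:* For a suitable $K$, the matrix $R=-KL$ is unanimous, with null vectors $\mathbf 1$ and $K^{-1}\mathbf 1$.

Let $-M_0$ be the Laplacian of a flow that is positive on the friendly arcs inside the sets $X_\alpha$ and zero elsewhere. A sum of cycles gives such a flow. The eigenvalue $0$ of $M_0$ is semisimple, and the others have negative real part. Let the columns of $V$ be the indicator vectors of the $X_\alpha$, and let $W=V\operatorname{diag}(|X_\alpha|^{-1})$.

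Let $M_1$ have the entry $|X_\alpha|R_{\alpha\beta}$ at $(r_\alpha,r_\beta)$ and zeros elsewhere. Then $W^{\rm T}M_1V=R$. By Lemma 6, for small $\varepsilon>0$ the matrix $M_0+\varepsilon M_1$ has a simple, real, strictly rightmost eigenvalue of size $o(\varepsilon)$, with positive right and left eigenvectors.

Subtracting this eigenvalue from the diagonal gives a unanimous matrix. Its diagonal is negative on sets of size at least two, and equals $\varepsilon(R_{\alpha\alpha}+o(1))$ on singletons.

Finally, give each unused arc a sufficiently small weight of the correct sign, and subtract the perturbed rightmost eigenvalue again. All the strict inequalities persist. ∎

### A. Complete Reciprocal Scenario

An agent that has only hostile ties is unstable on its own. The following lemma shows that three suitably connected agents can stabilize any number of such outsiders.

**Lemma 4.** Consider a circulation on three agents $z,p,q$ whose Laplacian has rank one, with $l_{zz}>0$ and $f_{zp}>0>f_{zq}$. Add $m\ge0$ new agents $o=1,\dots,m$, and modify the circulation as follows:

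- for each $o$, choose $i_o\in\{p,q\}$, put $-\varepsilon_o$ on the arcs $(i_o,o)$ and $(o,z)$, and add $\varepsilon_o$ on $(i_o,z)$;
- add a two-way flow $\delta$ between $p$ and $q$.

One can choose the $i_o$, arbitrarily small $\varepsilon_o>0$, and an arbitrarily small real $\delta$ so that the new Laplacian satisfies $\pi(L)=m+2$.

*Proof:* The modifications preserve conservation and leave row $z$ unchanged. Eliminating $z$ therefore substitutes

$$x_z=hx_p-(h-1)x_q,\qquad h=f_{zp}/l_{zz}>1.$$

The original Laplacian has rank one, so it contributes nothing to the Schur complement $S_\delta$. With $\xi_o=x_o-hx_p+(h-1)x_q$, we obtain

$$\begin{aligned}
(S_\delta x)_p&=\delta(x_p-x_q)+\textstyle\sum_{o:\,i_o=p}\varepsilon_o\xi_o,\\
(S_\delta x)_q&=\delta(x_q-x_p)+\textstyle\sum_{o:\,i_o=q}\varepsilon_o\xi_o,\\
(S_\delta x)_o&=-\varepsilon_o\xi_o.
\end{aligned}$$

Define real numbers $\theta_o$ by the partial fraction expansion

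$$\frac{(\lambda+1)^m}{\prod_{o=1}^m(\lambda-o)}=1-\sum_{o=1}^m\frac{\theta_o}{\lambda-o}. \tag{3}$$

They are all nonzero. Take $i_o=p$ if $\theta_o>0$, and $i_o=q$ otherwise. For any $\varepsilon>0$, put

$$\varepsilon_o=\varepsilon|\theta_o|,\quad K_p=\frac1{h\varepsilon},\quad K_q=\frac1{(h-1)\varepsilon},\quad K_o=\frac{o}{\varepsilon_o}.$$

Along $\dot x=-KS_0x$ we then have

$$\dot\xi=\big(\operatorname{diag}(1,\dots,m)+\mathbf 1\theta^{\rm T}\big)\xi.$$

By (3), this matrix has characteristic polynomial $(\lambda+1)^m$. Also, $S_0$ vanishes on the plane $\xi=0$. Thus $KS_0$ has rank $m$, a double eigenvalue $0$, and an $m$-fold eigenvalue $1$.

Deleting row and column $q$, and using $\tau(S_0)=0$, gives

$$\tau(S_\delta)=\delta\prod_{o=1}^m(-\varepsilon_o).$$

Choose a small $\delta$ for which this is positive. One eigenvalue of $KS_\delta$ is zero, and $m$ eigenvalues stay near $1$. By (2), the remaining one is real and positive. Hence $\pi(S_\delta)=m+1$, and Lemma 2 gives $\pi(L)=m+2$. ∎

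**Theorem 1.** Suppose that Assumption 1 holds.

1) $\mathcal G$ satisfies (P2) if and only if none of the following occurs:

   (a) some agent has no friend;

   (b) $\mathcal G$ is structurally balanced with two nonempty camps;

   (c) every agent has exactly one friend, and $N$ is divisible by four.

2) If every agent has a friend, then $\mathcal G$ satisfies (P3) if and only if (b) does not occur.

*Proof:* First, we prove necessity. Let a unanimous matrix $E$ realize $\mathcal G$.

In case (a), a friendless agent has $\sigma_iv_i=\sum_jb_{ij}v_j\le0$. This excludes (P2).

In case (b), let $\Delta$ be diagonal, with entries $1$ on one camp and $-1$ on the other. The matrix $\Delta E\Delta$ has nonnegative off-diagonal entries, so its rightmost eigenvalue has a nonnegative eigenvector. But its kernel is spanned by $\Delta v$, which has entries of both signs. This excludes (P3), as in [13].

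In case (c), suppose that all $\sigma_i>0$, and take $L$ from Lemma 1. Let $P$ be the permutation matrix that exchanges friends. The only negative entry in each row of $L$ is at the friend. Hence $-PL$ is the Laplacian of a nonnegative circulation, and $\tau(-PL)\ge0$ by the matrix-tree theorem. Taking adjugates gives

$$\tau(-PL)=(-1)^{N-1}\det(P)\,\tau(L)=(-1)^{N/2+1}\tau(L).$$

Since $N/2$ is even, $\tau(L)\le0$. This contradicts Lemma 1.

Second, we prove sufficiency in 1). Call the connected components of the friendly subgraph *circles*, and let $k$ be their number. Each circle has at least two agents.

*Case 1: $k$ is odd.* If $k=1$, apply Lemma 3 with a single set. Otherwise, choose two friends $t_i,y_i$ in the $i$th circle, and fix

$$1+\cos(\pi/k)<\gamma<2.$$

Put the two-way flow $\gamma$ between $t_i$ and $y_i$. Put the flow $-1$ on the hostile cycle $t_1\to t_2\to\dots\to t_k\to t_1$. With $Z$ the cyclic shift matrix, the Laplacian is

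$$L=\begin{bmatrix}(\gamma-1)I+Z&-\gamma I\\-\gamma I&\gamma I\end{bmatrix}. \tag{4}$$

The upper left block has eigenvalues $\gamma-1+\omega$, where $\omega^k=1$. Their real parts are positive because $k$ is odd. The Schur complement $S$ of this block has eigenvalues

$$\mu_\omega=\frac{\gamma(\omega-1)}{\gamma-1+\omega},\qquad 
\operatorname{Re}\mu_\omega=\frac{\gamma(2-\gamma)(1-\operatorname{Re}\omega)}{|\gamma-1+\omega|^2}.$$

These real parts are positive for $\omega\ne1$. By Lemma 2, $\pi(L)=2k-1$. The diagonal of $L$ is positive.

By growing a friendly forest, partition each circle into connected sets that contain one chosen agent each. Lemma 3 now gives (P2).

For later use, take $k=3$ and $\gamma=5/3$. The identity $(2I+3Z)(4I-6Z+9Z^2)=35I$ gives

$$S=\tfrac57\,(I+2Z-3Z^2). \tag{5}$$

The diagonal of $S$ is positive, and eliminating any one $y_i$ leaves the two-way flow $5$ between the other two.

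*Case 2: $k$ is even.* We claim that there are distinct agents $z,p,q$, and a possibly empty set $Y$ of further agents, such that:

- $z$ is a friend of $p$ and an enemy of $q$;
- $Y\cup\{p,q\}$ carries a flow whose Laplacian $L^0$ has positive diagonal;
- $\pi(L^0_Y)=|Y|$, and eliminating $Y$ leaves a two-way flow $\kappa>0$ between $p$ and $q$.

If some circle contains two enemies $z,q$, take a friendly path $z,p,\dots,q$. Put unit two-way flows on its part from $p$ to $q$, and let $Y$ be the interior of that part. Then $L^0_Y$ is positive definite, and $1/\kappa$ is the length of that part.

Otherwise no circle contains a hostile tie. Since (b) fails, $k\ge4$. Since (c) fails, some agent $p$ has two friends. Use (4) on three circles with $\gamma=5/3$, taking $y_1=p$ and taking one of these friends as $t_1$. Let $z$ be the other friend, $q=y_2$, and $Y=\{t_1,t_2,t_3,y_3\}$. The claim follows from (5) and Lemma 2.

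Now choose $0<\beta<\min(\kappa,l^0_{qq})$, and define $\alpha>\beta$ by

$$\frac1\beta-\frac1\alpha=\frac1\kappa.$$

Add the two-way flow $\alpha$ between $z$ and $p$, and the two-way flow $-\beta$ between $z$ and $q$. All diagonal entries are still positive. After $Y$ is eliminated, the Laplacian on $z,p,q$ has rank one, because $\kappa-\alpha\beta/(\alpha-\beta)=0$. It therefore satisfies the hypotheses of Lemma 4.

Take one outsider from each circle that does not meet $Y\cup\{z,p,q\}$. By Assumption 1, each outsider is an enemy of $z$, $p$ and $q$. Make the modifications of Lemma 4, producing the extra two-way flow $\delta$ by multiplying $L^0$ by $1+\delta/\kappa$.

For small modifications, the result is a flow on $\mathcal G$ with positive diagonal on $Y\cup\{z,p,q\}$. If it involves $n$ agents, then $\pi(L)=n-1$ by Lemmas 2 and 4. Partition the circles as in Case 1. Each outsider represents a whole circle, which is not a singleton. Hence Lemma 3 gives (P2).

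Third, we prove sufficiency in 2). Only case (c) with $k\ge4$ remains. Use (4) on three circles with $\gamma=5/3$, eliminate the $t_i$, and put $(z,q,p)=(y_1,y_2,y_3)$. By (5), the reduced circulation has $l_{zz}>0$ and $f_{zp}>0>f_{zq}$.

Add small negative two-way flows on the hostile ties $zp$ and $zq$. Eliminating $z$ would now leave a two-way flow close to $5$ between $p$ and $q$. Cancel it by a negative two-way flow on the hostile tie $pq$. The reduced Laplacian on $z,p,q$ then has rank one.

Apply Lemma 4 with one outsider from each remaining circle. Its small modifications keep the added flows on these three ties negative. Lemmas 2 and 3 give (P3). ∎

Thus two mutually hostile cliques admit no unanimous realization, whereas three such cliques, each with at least two members, always do.

### B. Few Antagonistic Arcs Scenario

We now allow arbitrary signed digraphs.

**Theorem 2.** Suppose that $\mathcal G$ has at most two hostile arcs. Then (P2) and (P3) are each equivalent to strong connectivity of the friendly subgraph.

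*Proof:* Strong connectivity gives (P2), by Lemma 3 with a single set.

Conversely, assume (P3) and take the flow of Lemma 1. Suppose that no friendly arc leaves some nonempty proper set $X$. Since $\tau(L)\ne0$, the matrix-tree theorem shows that some arc leaves $X$. This arc is hostile, and the total flow leaving $X$ is negative. By conservation, the total flow entering $X$ is negative, so a hostile arc $(i,j)$ enters $X$.

These are the only two hostile arcs. Every spanning tree directed toward $i$ contains the first and omits the second. Hence $\tau(L)\le0$, a contradiction. ∎

**Theorem 3.** The directed two disjoint paths problem has a polynomial-time reduction to strongly connected signed digraphs with exactly three hostile arcs, such that

1) yes-instances are mapped to graphs that satisfy (P1);

2) no-instances are mapped to graphs that fail (P3).

Consequently, deciding any one of (P1), (P2) and (P3) is NP-hard.

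*Proof:* Let $\mathcal H$ be a loopless digraph with distinct vertices $a,b,c,r$. The question is whether it has vertex-disjoint paths from $a$ to $c$ and from $b$ to $r$.

Delete all arcs that enter $a$ or $b$, or leave $c$ or $r$. We may assume that $a$ reaches $c$ and $b$ reaches $r$. Otherwise, replace $\mathcal H$ by the no-instance with one extra vertex $u$ and arcs $(a,u),(b,u),(u,c),(u,r)$. Delete all vertices that lie on no walk from $\{a,b\}$ to $\{c,r\}$. The answer is unchanged, and every arc now lies on such a walk.

Define $\mathcal G_0$ by declaring all arcs of $\mathcal H$ friendly, and adding a vertex $s$ and six arcs:

$$\text{friendly: }(s,a),\ (c,r),\ (r,b);\qquad \text{hostile: }(s,b),\ (c,s),\ (r,a).$$

This graph is strongly connected. We first show that it satisfies (P3) exactly when the disjoint paths exist.

*Step 1: A formula for $\tau$.* Consider any flow on $\mathcal G_0$ that is nonzero on every arc. Let $U$ be the vertex set of $\mathcal H$ without $c$ and $r$. All arcs with tail in $U$ belong to $\mathcal H$, so $L_U$ is a nonsingular M-matrix.

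Let $h_i$ be the probability that the random walk on $\mathcal H$ with rates $f_{ij}$, started at $i$, ends at $c$. Then $h_c=1$ and $h_r=0$. For $i\in U$, the value $h_i$ is a weighted average, with positive weights, of the values at the successors of $i$. Put

$$\kappa=f_{rb}h_b+f_{ra}h_a.$$

Deleting row and column $s$ and eliminating $U$ leaves the following matrix on $(c,r)$:

$$\begin{bmatrix}f_{cr}+f_{cs}&-f_{cr}\\-\kappa&\kappa\end{bmatrix}. \tag{6}$$

Therefore

$$\tau(L)=\det(L_U)\,f_{cs}\,\kappa. \tag{7}$$

*Step 2: If $\tau(L)>0$, the disjoint paths exist.* Since $f_{cs}<0$, equation (7) gives $\kappa<0$. All arcs entering $r$ are friendly, so conservation at $r$ gives $f_{rb}+f_{ra}>0$. From

$$\kappa=(f_{rb}+f_{ra})h_b+f_{ra}(h_a-h_b) \tag{8}$$

and $f_{ra}<0$, we conclude that $h_a>h_b$.

Let $X$ be the set of vertices reachable from $a$ in $\mathcal H$ by paths inside $\{i:h_i\ge h_a\}$. Let $X'\subseteq X$ be the set where $h$ attains its maximum over $X$.

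If $i\in X'\cap U$, no successor of $i$ has a larger value of $h$, since it would belong to $X$. By the averaging property, all successors of $i$ belong to $X'$. Every vertex reaches $\{c,r\}$, so $X'$ contains $c$ or $r$. Since $h_a>0$, it contains $c$.

Thus there is a path from $a$ to $c$ inside $\{h\ge h_a\}$. The same argument for $1-h$ gives a path from $b$ to $r$ inside $\{h\le h_b\}$. These paths are disjoint.

*Step 3: If the disjoint paths exist, $\mathcal G_0$ satisfies (P3).* Send unit flows along walks from $\{a,b\}$ to $\{c,r\}$ that together cover all arcs of $\mathcal H$. Add a flow $T$ along each of the two disjoint paths. As $T\to\infty$, the walks started at $a$ and $b$ follow these paths with probability tending to one. Fix $T$ so that $h_a>h_b$.

Let $\varphi_a,\varphi_b$ be the amounts leaving $a,b$, and let $\varphi_c,\varphi_r$ be the amounts entering $c,r$. Then $\varphi_a+\varphi_b=\varphi_c+\varphi_r$. For $g>0$, set

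$$\begin{aligned}
f_{cs}&=-1,& f_{cr}&=\varphi_c+1,\\
f_{ra}&=-g,& f_{rb}&=\varphi_c+\varphi_r+1+g,\\
f_{sb}&=-(\varphi_a+g+1),& f_{sa}&=\varphi_a+g.
\end{aligned}$$

Conservation holds at every vertex. By (8), $\kappa<0$ for large $g$.

The matrix (6) then has the positive first entry $\varphi_c$ and the positive determinant $-\kappa$. Applying Lemma 2 to $U$, then $c$, then $r$, shows that $E=-KL$ is unanimous for some $K$. This matrix realizes $\mathcal G_0$.

*Step 4: Removing the diagonal.* Attach two new vertices $i',i''$ to each vertex $i$ of $\mathcal G_0$, with all six arcs among $i,i',i''$ friendly. The resulting graph $\mathcal G$ is the output of the reduction.

Suppose that $\mathcal G$ satisfies (P3), and take the flow of Lemma 1. Conservation at $i'$ and $i''$ shows that its restriction to each triangle is a circulation. Hence its restriction to $\mathcal G_0$ is a flow.

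The new vertices index a nonsingular M-matrix, and eliminating them leaves exactly the Laplacian of this restricted flow. That Laplacian therefore has $\tau>0$, and Step 2 gives the disjoint paths. This proves 2).

Conversely, take $E$ from Step 3. Let $M_0$ have the entry $1/2$ on every triangle arc and zeros elsewhere. Its eigenvalues are $1$ and $-1/2$. Let $M_1$ have the entries $3e_{ij}$ at $(i,j)$ for $i\ne j$, the entries $3e_{ii}$ at $(i,i')$, and zeros elsewhere.

For small $\varepsilon>0$, the matrix $B=M_0+\varepsilon M_1$ has zero diagonal and realizes $\mathcal G$. If the columns of $V$ are the indicator vectors of the triangles and $W=V/3$, then $W^{\rm T}M_1V=E$.

By Lemma 6, the eigenvalues of $B$ near $1$ have moduli $1+\varepsilon\operatorname{Re}\lambda+o(\varepsilon)$, where $\lambda$ runs over the eigenvalues of $E$. The one belonging to $\lambda=0$ is simple, real and strictly dominant, and it has positive right and left eigenvectors. By Lemma 5, $B$ is eventually positive. This proves 1). ∎

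**Corollary 1.** It is NP-hard to decide whether a sign pattern is potentially eventually positive, and whether it is potentially eventually exponentially positive. Both statements hold for patterns with zero diagonal and exactly three negative entries.

*Proof:* For a pattern with zero diagonal, the first property is (P1). By Lemma 5, the second follows from (P1) and implies (P3). ∎

### C. Prescribed Weights Scenario

In [5] and [6], the matrix $B$ is given and only the forgetting factors are chosen. This problem is hard even for undirected graphs without weights.

**Theorem 4.** Given a rational square matrix $B$ with zero diagonal, deciding whether $B+D$ is eventually positive for some real diagonal $D$ is $\exists\mathbb R$-complete. It remains so for symmetric $B$ with entries in $\{0,1,-1\}$.

*Proof:* Such a $D$ exists if and only if $E=B-\Sigma$ is unanimous for some real diagonal $\Sigma$. This holds if and only if there are $v,w>0$ with $Ev=0$, $w^{\rm T}E=0$ and $E-vw^{\rm T}$ Hurwitz. A Lyapunov equation, with its solution written as $RR^{\rm T}$, expresses the last condition by polynomial equations of polynomial total size. Hence the problem is in $\exists\mathbb R$.

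For symmetric $B$, a null vector $v>0$ forces $\sigma_i=(Bv)_i/v_i$. The quadratic form of $-\operatorname{diag}(v)E\operatorname{diag}(v)$ is then

$$Q_v(x)=\sum_{i<j}b_{ij}v_iv_j(x_i-x_j)^2.$$

So $D$ exists if and only if, for some $v>0$, the form $Q_v$ is positive on all nonconstant vectors. Taking indicator vectors, this implies

$$\sum_{i\in X,\ j\notin X}b_{ij}v_iv_j>0\quad\text{for every nonempty proper set }X. \tag{9}$$

We reduce from realizability of simple order types (Appendix C). For each triple $T$, the constraint is $F_T(\xi,\eta)>0$, where $F_T$ is a sum of six monomials $s\,\xi_i\eta_j$ with $s=\pm1$. The constraints are invariant under translation of the points, so we may require $\xi,\eta>0$.

Build an undirected signed graph as follows.

- Create a vertex for each variable $\xi_i$ and $\eta_i$, and a hub $g_0$ that is a friend of all of them.
- For each triple $T$, create a hub $g_T$.
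- For each monomial $s\,\xi_i\eta_j$ of $F_T$, create a *copy* $z$ and a *comparator* $o$. Join $z$ to $g_T$ with sign $+1$ and to $\eta_j$ with sign $s$. Join $o$ to $\xi_i$ with sign $s$ and to $z$ with sign $-s$.

Suppose that $v$ satisfies (9). The choice $X=\{o\}$ gives

$$s\,v_z<s\,v_{\xi_i}. \tag{10}$$

Next, let $X$ consist of $g_T$, its six copies, and its comparators with $s=-1$. Apart from the six edges between the copies and the $\eta_j$, every edge leaving $X$ is hostile. Therefore

$$0<\kappa_T:=\sum s\,v_zv_{\eta_j}<\sum s\,v_{\xi_i}v_{\eta_j},$$

where both sums run over the monomials of $F_T$. Hence the points $(v_{\xi_i},v_{\eta_i})$ satisfy all the constraints.

Conversely, give the variable vertices the values of a positive solution. Choose each $v_z>0$ to satisfy (10), and so close to $v_{\xi_i}$ that every $\kappa_T$ is positive. Give every hub the value $t$.

Without the comparators, the form is $tQ_1+Q_2$, where $Q_1$ collects the hub edges. The form $Q_1$ is nonnegative, and vanishes exactly on vectors that are constant on each hub's star. On this subspace,

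$$Q_2(x)=\sum_T\kappa_T(x_{g_T}-x_{g_0})^2,$$

which is positive unless $x$ is constant. By compactness of the unit sphere in $\mathbf 1^\perp$, the form $tQ_1+Q_2$ is positive on nonconstant vectors for large $t$. Fix such a $t$.

Give each comparator the value $\varepsilon$. By (10), its contribution is strictly convex in $x_o$, with minimum

$$-\varepsilon\,\frac{v_{\xi_i}v_z}{|v_{\xi_i}-v_z|}\,(x_{\xi_i}-x_z)^2.$$

For small $\varepsilon$, the full form $Q_v$ is therefore positive on all nonconstant vectors. ∎

### D. Heterogeneous Susceptibility Scenario

For digraphs, the results of [6] require one more condition, namely a positive diagonal matrix $\Gamma$ with

$$H(\Gamma E)\preceq0,\qquad \operatorname{rank}H(\Gamma E)=\operatorname{rank}E. \tag{11}$$

The next theorem identifies the sign patterns that this condition permits.

**Theorem 5.** For any signed digraph $\mathcal G$, the following are equivalent.

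1) The friendly subgraph is strongly connected.

2) $\mathcal G$ is realized by a unanimous $E$ that has all $\sigma_i>0$ and satisfies (11).

3) $\mathcal G$ is realized by a matrix $E$ such that $AE$ is unanimous for every constant positive diagonal $A$.

*Proof:* Suppose first that $E$ has rank $N-1$, has positive null vectors $v,w$, and satisfies (11). Then $\ker H(\Gamma E)=\ker E$. If $AEx=\lambda x$ with $x\ne0$, then

$$\operatorname{Re}\lambda\;x^*\Gamma A^{-1}x=x^*H(\Gamma E)x\le0,$$

with equality only if $\lambda=0$. The zero eigenvalue is simple, because its eigenvectors $v$ and $A^{-1}w$ have positive inner product. So $AE$ is unanimous. In particular, 2) implies 3).

Assume 1), and take a flow that is positive on all friendly arcs and zero elsewhere. For each hostile arc $(i,j)$, put $-\varepsilon$ on it and add $\varepsilon$ along a friendly path from $i$ to $j$. For small $\varepsilon$,

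$$x^{\rm T}Lx=\tfrac12\sum_{i\ne j}f_{ij}(x_i-x_j)^2$$

is positive on nonconstant vectors. Then $E=-L$ has negative diagonal and satisfies (11) with $\Gamma=I$. It is unanimous by the first paragraph. This gives 2).

Assume 3), and take $L$ from Lemma 1. Then no matrix $KL$ has an eigenvalue with negative real part. Suppose that no friendly arc leaves a nonempty proper set $X$. Then $L_X\mathbf 1\le0$, with equality exactly in the rows of agents that have no arc leaving $X$.

These rows of $L$ are supported in $X$. They are linearly independent, because $\tau(L)\neq0$. Hence a small perturbation of $\mathbf 1$ gives $x>0$ with $L_Xx<0$.

Choose $K$ on $X$ so that $K_XL_Xx=-x$, and let its other entries tend to zero. An eigenvalue of $KL$ then tends to $-1$, a contradiction. Thus 3) implies 1). ∎

### E. Further Discussion

**Remark 1.** Asymmetric weights are essential in Theorem 1. A symmetric unanimous matrix satisfies (11) with $\Gamma=I$ and has negative diagonal. By Theorem 5, its friendly subgraph must be connected.

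**Remark 2.** A positive diagonal similarity normalizes any unanimous realization to $v=\mathbf 1$ without changing its signs or its diagonal. If all agents share a smooth susceptibility function $a$, as in the three scenarios of [6], then the Jacobian of (1) at $\alpha\mathbf 1$ is $a(\alpha)E$. The line of consensus states is therefore locally attracting wherever $a(\alpha)>0$. We do not claim global convergence of (1) for these realizations.

**Remark 3.** Structural balance is a short certificate that (P3) fails. By Theorem 3, certificates checkable in polynomial time cannot cover all failures, unless NP = coNP. For prescribed weights, Theorem 4 shows that even success has no such certificates in general, unless NP = $\exists\mathbb R$.

## IV. Numerical Examples

**Example 1.** Three pairs of friends are linked only by a hostile cycle. With $Z$ the $3\times3$ cyclic shift, take

$$E=\begin{bmatrix}-6I-9Z&15I\\ I&-I\end{bmatrix}.$$

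The right null vector is $\mathbf 1$, and the left one is $(1,1,1,15,15,15)$. The eigenvalues solve

$$\lambda^2+(7+9\omega)\lambda+9(\omega-1)=0,\qquad\omega^3=1.$$

They are $0$, $-16$, and approximately $-0.29\pm2.88\mathrm i$ and $-2.21\pm4.92\mathrm i$. So the linear dynamics always reaches consensus, although no friendly arc joins two different pairs. By Theorem 1, no weights and positive forgetting factors make the matrix of four mutually hostile pairs unanimous.

**Example 2.** For any $N\ge3$, consider the complete signed digraph whose only friendly arcs are $(q,z)$ and $(z,p)$. On $(q,z,p)$, take the flow with Laplacian

$$L=\begin{bmatrix}-2&-2&4\\1&1&-2\\1&1&-2\end{bmatrix}.$$

It satisfies the hypotheses of Lemma 4, and all six arcs carry nonzero flow. Lemma 4, followed by Lemma 3 with singletons, gives (P3).

Thus, for every $N\ge3$, some eventually positive matrix has two positive off-diagonal entries and all other off-diagonal entries negative. Two is the minimum. With at most one friendly arc, each agent has only hostile outgoing arcs or only hostile incoming arcs. Every flow then has $l_{ii}\le0$ for all $i$, so $KL$ cannot have positive trace.

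## V. Conclusion

We have studied which signed graphs can satisfy the eventual positivity hypothesis behind unanimous opinion formation. For complete reciprocal graphs with free weights, the obstructions are friendless agents, structural balance, and one parity condition. For general digraphs, three hostile arcs make the question NP-hard. With prescribed weights, choosing the forgetting factors is $\exists\mathbb R$-complete. Requiring unanimity for all constant positive susceptibilities reduces the sign condition to strong connectivity of the friendly subgraph.

Two questions remain open: whether (P1)–(P3) belong to NP, and how to classify reciprocal graphs that do not satisfy Assumption 1.

## Appendix A: Signed Graphs

A signed digraph has no loops or parallel arcs, and each arc $(i,j)$ is friendly or hostile. The arc $(i,j)$ corresponds to the matrix entry in row $i$ and column $j$. The *friendly subgraph* consists of all vertices and the friendly arcs.

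The graph is *complete* if every ordered pair of distinct vertices is an arc. It is *reciprocal* if the reverse of each arc is an arc of the same sign, and adjacent agents are then *friends* or *enemies*. It is *structurally balanced with two camps* if its vertices split into two nonempty sets, with friendly arcs only inside the sets and hostile arcs only between them.

The matrix-tree theorem [22] states that, for any vertex $i$, $\tau(L)$ is the sum over spanning trees directed toward $i$ of the product of the flows on their arcs.

We also use two facts from [23].

- Suppose that the arcs with tail in a set $U$ carry nonnegative flow, and that each vertex of $U$ reaches the complement of $U$ along arcs with positive flow. Then $L_U$ is a nonsingular M-matrix, so all its eigenvalues have positive real part.
- If a nonnegative circulation has strongly connected support, then $-L$ is unanimous.

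## Appendix B: Eventually Positive Matrices and Perturbations

A real square matrix $C$ is *eventually positive* if $C^k$ is entrywise positive for all large $k$. It is *eventually exponentially positive* if $e^{tC}$ is entrywise positive for all large $t$. A sign pattern has either property *potentially* if some matrix with that pattern has it.

**Lemma 5** ([24], [25]). $C$ is eventually positive if and only if $\rho(C)$ is a simple positive eigenvalue that exceeds the modulus of every other eigenvalue and has positive right and left eigenvectors. $C$ is eventually exponentially positive if and only if $C+dI$ is eventually positive for some $d\ge0$.

**Lemma 6** ([26, Ch. II]). Let $M_0,M_1$ be real square matrices, and let $\lambda_0$ be a real semisimple eigenvalue of $M_0$. Let the columns of $V$ and $W$ be real bases of its right and left eigenspaces, with $W^{\rm T}V=I$. Put $M_\varepsilon=M_0+\varepsilon M_1$. As $\varepsilon\to0$, there are real matrices $V_\varepsilon\to V$, $W_\varepsilon\to W$ and $R_\varepsilon\to W^{\rm T}M_1V$ such that

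$$M_\varepsilon V_\varepsilon=V_\varepsilon(\lambda_0I+\varepsilon R_\varepsilon),\qquad W_\varepsilon^{\rm T}M_\varepsilon=(\lambda_0I+\varepsilon R_\varepsilon)W_\varepsilon^{\rm T}.$$

The remaining eigenvalues of $M_\varepsilon$ tend to the remaining eigenvalues of $M_0$.

## Appendix C: Some Facts About Complexity

Deciding whether a digraph has two vertex-disjoint paths joining two prescribed pairs of vertices, all four distinct, is NP-complete [19].

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability over $\mathbb R$ of systems of polynomial equations and inequalities with integer coefficients. It contains NP.

An instance of *realizability of simple order types* assigns a sign $\chi_T\in\{\pm1\}$ to each triple $T=(i,j,k)$ with $1\le i<j<k\le n$. It asks for points $(\xi_i,\eta_i)\in\mathbb R^2$ such that, for every $T$,

$$F_T=\chi_T\,(\xi_i\eta_j-\xi_j\eta_i+\xi_j\eta_k-\xi_k\eta_j+\xi_k\eta_i-\xi_i\eta_k)>0.$$

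This problem is $\exists\mathbb R$-complete [20], [21].
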